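# The Cost of Translating Graph Dependencies into PG-Keys with First-Order Auxiliary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two sides of a PG-Key share only one variable, which makes PG-Keys weaker than Graph Generating Dependencies (GGD). A schema designer can make up for this by storing auxiliary data. We determine how much is needed when this data is defined by first-order rules and must be checked by the keys themselves.

To each conjunctive GGD we attach a width $w$, given by fractional edge covers. On graphs with $N$ objects, PG-Keys can enforce the dependency with $O(N^w)$ auxiliary objects. If the dependency is self-join-free, no smaller exponent is possible for the size of the extended graph. This lower bound needs no complexity assumption. It holds even if the keys use patterns of any size, order, arithmetic, arbitrary data predicates, negated unary views, and unshared regular paths over the original edges. With $n$ shared variables and arbitrary built-in predicates, the optimal exponent is $\max(1,w/n)$.

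For patterns with a fixed depth of nested negation, translating $k$ shared variables into PG-Keys of the same depth has worst-case exponent exactly $k$. The proofs rest on a lower bound for certificates computed by constant-depth circuits.

## 1 Introduction

A constraint language fixes which properties of its data a database system can guarantee. For property graphs, a *Graph Generating Dependency* (GGD) [24] requires every match of a source pattern to extend to a match of a target pattern. *PG-Keys* [3], designed with the GQL standard in view, have a similar shape, but their two patterns share a single variable.

Dumbrava, Francis, Marsault and Sailly [9] showed that this restriction matters. Write $k$GGD for the dependencies with at most $k$ shared variables. They proved that these classes form a strict hierarchy, and that PG-Keys coincide with 1GGD when equality and inequality are available. They also asked what happens with richer query languages.

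Inexpressibility does not end the matter for someone who has to enforce a constraint. Real systems compute with data values, and a designer may add bookkeeping vertices to a graph. Consider the following constraint.

> (★) Any moderator and any member of the same forum have a topic in common.

It shares two variables. One can store a vertex for every such pair and attach a PG-Key to that vertex, at the price of quadratic space. Could hashing, arithmetic or larger patterns do better? The symmetry arguments of [9] cannot tell, because an order on identifiers removes all symmetry.

We answer this question for *translations*. A translation consists of first-order rules that build auxiliary data, together with constraints on the extended graph. The rules are not trusted: no auxiliary data, however obtained, may make the constraints accept a graph that violates the original dependency. The *cost* is the size of the extended graph.

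| Constraint | Translated into | Least $\beta$ with cost $O(N^\beta)$ |
|---|---|---|
| Self-join-free conjunctive GGD of width $w$ | PG-Keys over $\mathrm{CQ}[=,\neq]$ or $\mathcal L_1$ | $w$ (Theorem 16) |
| The same | $n$GGD over $\mathcal L_1$ | $\max(1,w/n)$ (Theorem 16) |
| Hardest $k$GGD over $\mathcal L_t$ | PG-Keys over $\mathcal L_t$ | $k$ (Theorem 20) |

*Table 1. Optimal exponents. The language $\mathcal L_1$ consists of positive queries with built-in predicates, and $\mathcal L_t$ allows $t-1$ nested negations.*

**Contributions.** Throughout, shared variables denote vertices or edges, and paths of unbounded length use only edges of the original graph.

1. *Exact cost of individual constraints.* We determine the optimal exponent of every self-join-free conjunctive GGD. For (★) it is 2.
2. *A gap.* Each such GGD is either expressible by PG-Keys that can test the absence of an edge, or has exponent at least $3/2$ (Corollary 17).
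3. *Richer query languages.* We determine the worst-case exponent at every fixed depth of negation. As a consequence, the hierarchy of [9] remains strict with order, arithmetic and arbitrary data predicates, even if linearly many first-order-defined auxiliary objects are allowed (Corollary 21).

The main obstacle is that patterns may be arbitrarily large. A single PG-Key can unfold into a circuit of any polynomial size, so lower bounds on circuit size do not apply. We instead bound the number of ones in a *certificate*, while the circuits that produce and check it may have any polynomial size (Theorem 10).

**Outline.** Section 2 defines the languages and translations. Section 3 proves the lower bound for certificates and connects it to translations. Section 4 treats conjunctive constraints, and Section 5 treats nested negation. Sections 6 and 7 discuss earlier work and open questions.

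## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. Identifiers and values come from disjoint countable sets $\mathsf{Obj}$ and $\mathsf{Val}\supseteq\mathbb N$.

### 2.1 Data Model

As in [9], a *graph* is a finite directed multigraph whose vertices and edges carry finitely many labels and key–value properties. Vertices and edges are its *objects*, and $|G|$ is their number. A graph is described by *facts* of four forms: $\mathrm{vertex}(o)$, $\mathrm{edge}(o,o',o'')$, $\ell(o)$ and $o.a=v$.

We reserve infinitely many labels and keys as *auxiliary*. Input graphs and the constraints to be translated do not use them. An *extension* of $G$ is a graph obtained from $G$ by adding new objects, auxiliary labels and auxiliary properties. The *skeleton* of $G$ is $G$ with its vertex labels erased.

### 2.2 Query Languages

The languages $\mathrm{CQ}[=,\neq]$ and $\mathrm{CRPQ}[=,\neq]$ of [9] consist of conjunctive queries and conjunctive regular path queries, with equality and inequality tests on objects and properties. Each of their variables is constrained by labels. We prove our lower bounds for much larger languages.

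**Definition 1 (Built-ins).** A *built-in predicate* assigns to every skeleton a relation of fixed arity on $\mathsf{Obj}\cup\mathsf{Val}$. *Built-in functions* are defined likewise. In $G$ and in all extensions of $G$, built-ins are interpreted according to the skeleton of $G$.

Built-ins need not be computable. They include equality, inequality, order, arithmetic, similarity of values, the rank of an object in a fixed order on identifiers, and the absence of an edge.

**Definition 2 (Queries).** Variables range over objects. An *atom* is $\mathrm{vertex}(x)$, $\mathrm{edge}(e,x,y)$, $\ell(x)$, or a built-in predicate applied to terms $x$ or $x.a$. An atom with an undefined term is false.

The language $\mathcal L_1$ is the closure of the atoms under $\wedge,\vee,\exists$. The language $\mathcal L_{t+1}$ is the closure, under the same operations, of the atoms and the negations of $\mathcal L_t$-queries. A query is *first-order* if it belongs to some $\mathcal L_t$.

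Regular path expressions read only edge labels. So the existence of suitable paths in the original graph between given endpoints is a built-in predicate. This is true for one-way and two-way navigation, under walk, trail or shortest-path semantics. In particular, $\mathcal L_1$ contains $\mathrm{CRPQ}[=,\neq]$ under two conventions that we keep throughout:

- path variables, other than edge variables, are neither shared nor used in key expressions;
- such paths do not traverse auxiliary edges.

### 2.3 Constraints and Translations

A GGD $S(\bar x,\bar y)\Rightarrow T(\bar x,\bar z)$ states that $\forall\bar x\bar y\,(S\to\exists\bar z\,T)$. It is a $k$GGD if $|\bar x|\le k$. We assume that $S$ has at least one variable.

A PG-Key has one shared variable $x$, a key expression, and one of three keywords. MANDATORY asks for at least one key value for each $x$, SINGLETON asks for at most one, and EXCLUSIVE forbids two objects to have the same key value. MANDATORY keys are a syntactic variant of 1GGD [9].

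**Definition 3 (Programs).** Let $n\ge1$. An *$n$-ary program over $\mathcal L_t$* is a finite sequence of view definitions $R_i(\bar x):=Q_i(\bar x)$ with $|\bar x|\le n$. Each $Q_i$ is an $\mathcal L_t$-query in which earlier views and their negations count as atoms. The last view has arity 0, and a graph *satisfies* the program if that view is false.

An $n$GGD is expressed by the views $R_1(\bar x):=\exists\bar z\,T$ and $R_2:=\exists\bar x\bar y\,(S\wedge\neg R_1(\bar x))$. A violation of SINGLETON or EXCLUSIVE is detected by two copies of the patterns and an inequality [9]. Hence finite sets of $n$GGD are $n$-ary programs, and finite sets of PG-Keys are unary programs.

**Definition 4 (Translation).** A *materialization* $V$ is a finite set of rules. Each rule has a first-order query $Q(\bar x)$ and a fact whose arguments are built-in functions of $\bar x$. We obtain $V(G)$ by adding to $G$ the instances of these facts for all answers to the corresponding queries in $G$.

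A *translation* of $\varphi$ is a pair $(V,\Psi)$, where $\Psi$ is a program or a finite set of constraints, such that for every input graph $G$:

1. if $G\models\varphi$, then $V(G)$ is an extension of $G$ that satisfies $\Psi$;
2. if some extension of $G$ satisfies $\Psi$, then $G\models\varphi$.

It has *cost* $O(N^\beta)$ if $|V(G)|=O(|G|^\beta)$ for all $G\models\varphi$.

Condition 2 says that $\Psi$ enforces $\varphi$. If it were required only of $V(G)$, the rules could evaluate $\varphi$ themselves and store the answer.

## 3 Certificates and First Results

In this section, functions and circuits come in families indexed by large primes $q$. Constants do not depend on $q$, and *polynomial* means $q^{O(1)}$. An $\mathrm{AC}^0$ circuit has constant depth, polynomial size, negations, and conjunctions and disjunctions of unbounded fan-in.

A $\Sigma_0$ or $\Pi_0$ circuit is a function of boundedly many inputs. A $\Sigma_{t+1}$ circuit is a disjunction of polynomially many $\Pi_t$ circuits. A $\Pi_{t+1}$ circuit is a conjunction of polynomially many $\Sigma_t$ circuits. The bounds are uniform over all subcircuits. By distributivity, each class is closed under binary conjunction and disjunction.

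**Definition 5 (Certificate system).** A *$t$-certificate system* for a Boolean function $f$ consists of a multi-output $\mathrm{AC}^0$ circuit $c$ and a $\Pi_t$ circuit $\Phi$ such that:

- $f(\xi)=1$ implies $\Phi(\xi,c(\xi))=1$;
- for every $y$, $\Phi(\xi,y)=1$ implies $f(\xi)=1$.

Its *weight* is the largest number of ones in $c(\xi)$ over all $\xi$ with $f(\xi)=1$.

Set $m=\lceil\sqrt{\log q}\rceil$, $p=2^{-m}$ and $\lambda=\lceil\log^2q\rceil$. Unless stated otherwise, random bits are independent and equal to 1 with probability $p$.

**Definition 6 (Hard function).** An $\mathrm{AC}^0$ function $\theta$ of $r=q^{o(1)}$ bits is *$t$-hard* if:

- $\Pr[\theta=0]=q^{-\omega(1)}$;
- every $\Pi_t$ circuit that implies $\theta$ accepts with probability less than $1/2$, for all large $q$.

**Lemma 7.** *The disjunction of $r=\lambda/p$ bits is 1-hard.*

*Proof.* It is false with probability at most $e^{-\lambda}$. A $\Pi_1$ circuit that implies it has a conjunct that is false on the all-zero input. This conjunct reads $O(1)$ bits, so it is false with probability $1-O(p)$. ∎

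We combine many overlapping copies of $\theta$, using the polynomial set systems of Andreev [2] and of Nisan and Wigderson [20]. Fix constants $k,D\ge1$ and $D_1,\dots,D_k\in[D]$. View $[r]$ as a subset of the field $\mathbb F_q$, and let $U=[r]\times\mathbb F_q^k$.

Let $A=(a_1,\dots,a_k)$ range over the tuples of polynomials over $\mathbb F_q$ with $\deg a_i<D_i$. There are $M=q^{D_1+\dots+D_k}$ such tuples. For $\xi\in\{0,1\}^U$, put

$$Z_A=\{(j,a_1(j),\dots,a_k(j)) : j\in[r]\},\qquad f_\theta(\xi)=\bigwedge_A\theta(\xi|_{Z_A}),$$

where $Z_A$ is identified with $[r]$ through the first coordinate. By interpolation,

$$\text{any $D$ distinct points of $U$ lie in $Z_A$ for at most one $A$.}\tag{1}$$

We use the orthonormal basis $\chi_S(\xi)=\prod_{u\in S}(\xi_u-p)/\sqrt{p(1-p)}$. Write $g=\sum_S\hat g(S)\chi_S$ and $\mathrm{tail}_d(g)=\sum_{|S|\ge d}\hat g(S)^2$. The latter is the squared $L^2$ distance from $g$ to the multilinear polynomials of degree less than $d$.

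**Lemma 8** (after [16, 11])**.** *For every $\mathrm{AC}^0$ circuit there is $L=(\log q)^{O(1)}$ such that $\mathrm{tail}_{L+1}(g)\le q^{-\omega(1)}$, uniformly over its outputs $g$.*

*Proof.* Linial, Mansour and Nisan [16] show the following for the uniform distribution. A function computed in depth $h$ and size $s$ is within squared $L^2$ distance $2s\cdot2^{-L^{1/h}/20}$ of a polynomial of degree at most $L$.

Replace each biased input by a conjunction of $m$ uniform bits. Let $h$ be the new depth, and apply this result with $L=\lceil\log q\rceil^{2h}$. Now take the conditional expectation of the polynomial given the biased bits. This does not increase its distance to $g$. Each monomial becomes a function of at most $L$ biased bits, so the degree remains at most $L$. ∎

The next lemma is an elementary relative of the Kindler–Safra theorem [13].

**Lemma 9.** *Let $g:\{0,1\}^r\to\{0,1\}$ satisfy $\delta:=\mathrm{tail}_D(g)\le(8r/p)^{-4D}$. Then some Boolean function $J$ of at most $D2^D$ bits satisfies $\Pr[g\ne J]\le4\delta$.*

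*Proof.* We have $\|\chi_S\|_\infty\le p^{-|S|/2}$, and hence $|\hat F(S)|\le p^{-|S|/2}\|F\|_1$ for every $F$. If $F$ has degree at most $d$, it follows that

$$\|F\|_\infty\le\|F\|_1\sum_{i\le d}\binom ri p^{-i}\le(2r/p)^d\,\|F\|_1 .$$

Let $P$ be the part of $g$ of degree less than $D$. Since $g^2=g$, we have $P^2-P=(P-g)(P+g-1)$. The Cauchy–Schwarz inequality gives $\|P^2-P\|_1\le2\sqrt\delta$. Therefore

$$\|P^2-P\|_\infty\le2\sqrt\delta\,(2r/p)^{2D}\le2\cdot16^{-D}.$$

Every real $v$ satisfies $\min(|v|,|v-1|)\le2|v^2-v|$. Rounding $P$ thus gives a Boolean function $J$ with $\|P-J\|_\infty\le4\cdot16^{-D}$.

Take a discrete derivative in $D$ distinct coordinates. That of $P$ vanishes. That of $J$ is then an integer of absolute value at most $2^D\cdot4\cdot16^{-D}<1$, so it vanishes too. Hence $J$ has degree less than $D$. By Nisan and Szegedy [19], a Boolean function of degree $d$ depends on at most $d2^d$ bits.

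Finally, $|g-P|\ge1/2$ wherever $g\neq J$, so $\Pr[g\ne J]\le4\delta$. ∎

**Theorem 10.** *If $\theta$ is $t$-hard, every $t$-certificate system for $f_\theta$ has weight at least $Mq^{-o(1)}$.*

*Proof.* Suppose that $(c,\Phi)$ has weight at most $Mq^{-\varepsilon}$, for some $\varepsilon>0$ and infinitely many $q$. Conjoin every output of $c$ with $f_\theta$. The circuit remains in $\mathrm{AC}^0$, and the weight bound now holds on all inputs. Summing over the outputs $g$ of $c$,

$$\sum_g\sum_S\hat g(S)^2=\sum_g\mathbb E[g]\le Mq^{-\varepsilon}.\tag{2}$$

**Choice of a restriction.** Choose $A$ uniformly, and assign random bits $\rho$ to $U\setminus Z_A$. Let $g_{A,\rho}$ be the resulting function of the bits in $Z_A$. For fixed $A$, orthonormality gives

$$\mathbb E_\rho\,\mathrm{tail}_D(g_{A,\rho})=\sum_{S:\,|S\cap Z_A|\ge D}\hat g(S)^2 .$$

Take $L$ from Lemma 8. By (1), a set $S$ of size at most $L$ satisfies $|S\cap Z_A|\ge D$ for at most $L^D$ tuples $A$. Larger sets contribute $q^{-\omega(1)}$ in total, since $c$ has polynomially many outputs. With (2), this yields

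$$\mathbb E_{A,\rho}\sum_g\mathrm{tail}_D(g_{A,\rho})\le L^Dq^{-\varepsilon}+q^{-\omega(1)} .$$

Moreover, $\Pr[f_\theta=0]\le M\Pr[\theta=0]=q^{-\omega(1)}$. For large $q$ we can therefore fix $A$ and $\rho$ so that

$$\Pr_\zeta[f_\theta(\rho,\zeta)=0]+\sum_g\mathrm{tail}_D(g_{A,\rho})\le q^{-\varepsilon/2},\tag{3}$$

where $\zeta$ is a random assignment to $Z_A$.

**Elimination of the certificate.** Since $r/p=q^{o(1)}$, Lemma 9 applies to every $g_{A,\rho}$. Let $J(\zeta)$ be the tuple of the resulting functions, and put

$$\Phi'(\zeta)=\Phi\big((\rho,\zeta),J(\zeta)\big).$$

Each coordinate of $J$ reads boundedly many bits, so $\Phi'$ is a $\Pi_t$ circuit. If it accepts $\zeta$, then $f_\theta(\rho,\zeta)=1$, and hence $\theta(\zeta)=1$.

On the other hand, $\Phi'$ accepts whenever $f_\theta(\rho,\zeta)=1$ and $J(\zeta)=c(\rho,\zeta)$. By (3) and Lemma 9, this has probability at least $1-4q^{-\varepsilon/2}$. That contradicts the hardness of $\theta$. ∎

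We now return to graphs. A *host* for a constraint $\varphi$ and the function $f_\theta$ is a family of graphs $(G_\xi)_{\xi\in\{0,1\}^U}$ such that:

- all $G_\xi$ have the same skeleton, with at most $q^{D+k+1}$ objects;
- the presence of a label on a vertex is either fixed or given by one bit of $\xi$;
- $G_\xi\models\varphi$ if and only if $f_\theta(\xi)=1$.

**Proposition 11.** *Suppose that $\theta$ is $t$-hard and that there is a host for $\varphi$ and $f_\theta$. If $\varphi$ has a translation of cost $O(N^\beta)$ into an $n$-ary program over $\mathcal L_t$, then*

$$\beta n\,(D+k+1)\ \ge\ D_1+\dots+D_k .$$

*Proof.* Let $(V,\Psi)$ be the translation, and let $N=|G_\xi|$. We build a $t$-certificate system for $f_\theta$ of weight $O(N^{\beta n}\log q)$. Theorem 10 then gives the inequality. The certificate has three groups of bits.

**Auxiliary facts.** Call a fact a *candidate* if $V$ adds it to some $G_\xi$ that satisfies $\varphi$. Built-in functions take the same values for all $\xi$, so there are polynomially many candidates. The first group has one bit per candidate.

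The circuit $\Phi$ checks that no object is declared in two different ways, that no property receives two values, and that the endpoints of every declared edge are vertices. Each such test reads at most three bits. If they all succeed, the bits describe an extension $G^+$ of $G_\xi$, where labels and properties of undeclared objects are ignored.

**Views.** Let $\mathcal O$ consist of the objects of the host and those declared by candidates. The second group has a bit $b_{R,\bar o}$ for each view $R$ and each tuple $\bar o$ over $\mathcal O$ of the right length.

There is a $\Sigma_t$ circuit $C_{R,\bar o}$ stating that the objects $\bar o$ exist in $G^+$ and satisfy the query defining $R$, with earlier views read from their bits. It is built by induction on the query:

- A vertex, edge, label or view atom is a constant or a literal.
- A built-in atom is a disjunction, over the suitable values of its terms, of bounded conjunctions of facts. Which values are suitable does not depend on $\xi$.
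- An existential quantifier becomes a disjunction over $\mathcal O$, guarded by the $\Sigma_1$ condition that the object exists.
- The negation of a $\Sigma_s$ circuit is $\Pi_s$, and hence $\Sigma_{s+1}$. Conjunction and disjunction preserve each class.

The circuit $\Phi$ checks all implications $C_{R,\bar o}\to b_{R,\bar o}$, which are $\Pi_t$. It also checks that the bit of the last view is 0.

**Witnesses.** To enforce the converse implications, write $C_{R,\bar o}$ as a disjunction of $\Pi_{t-1}$ circuits. Place the disjuncts at the leaves of a binary tree of depth $O(\log q)$. The third group has one bit per node of each such tree.

The circuit $\Phi$ checks that $b_{R,\bar o}$ implies the root bit, that the bit of an inner node implies the bit of one of its children, and that the bit of a leaf implies its disjunct.

**Correctness.** Altogether, $\Phi$ is a $\Pi_t$ circuit. If it accepts, induction along the program shows that the bits $b_{R,\bar o}$ are the true values of the views in $G^+$. Thus $G^+\models\Psi$, so $G_\xi\models\varphi$ and $f_\theta(\xi)=1$.

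Conversely, let $f_\theta(\xi)=1$. The certificate $c(\xi)$ describes $V(G_\xi)$ and its views. For each true view atom, it marks the branch leading to the first true disjunct. The rules are first-order and the program is fixed, so $c$ is in $\mathrm{AC}^0$, and $\Phi$ accepts $c(\xi)$.

The rules mention finitely many labels and keys, so the first group contains $O(N^\beta)$ ones. The other two groups contain $O(N^{\beta n}\log q)$ ones. ∎

## 4 Conjunctive Constraints

A GGD is *conjunctive* if both sides are graph patterns made of vertex and edge variables, each variable bears one label, there are no predicates, and only vertex variables are shared. It is *self-join-free* if distinct variables bear distinct labels.

**Definition 12 (Width).** Let $\varphi=(S\Rightarrow T)$ be conjunctive. A *piece* is a connected component of $T$ after the shared variables have been deleted. The *frontier* $F_C$ of a piece $C$ is the set of shared variables adjacent to $C$.

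Two distinct shared variables are *linked* if an edge variable of $S$ or $T$ joins them. Put

$$w(C)=\max\Big\{\sum_{x\in F_C}v_x\ :\ 0\le v_x\le1,\ \ v_x+v_y\le1\text{ for linked }x,y\in F_C\Big\}.$$

The *width* of $\varphi$ is the maximum of 1 and all the numbers $w(C)$.

By linear programming duality, $w(C)$ is the fractional edge cover number of $F_C$, where the edges are the linked pairs and the singletons. The width can be computed in polynomial time.

For example, write (★) with the source

`(x:Moderator)<-[:hasModerator]-(f:Forum)-[:hasMember]->(y:Member)`

and the target

`(x)-[:curates]->(z:Topic)<-[:follows]-(y)`.

The only piece has frontier $\{x,y\}$, and the width is 2. Adding an edge from $x$ to $y$ to the source lowers the width to 1. If the target then also requires an edge from $f$ to $z$, the frontier becomes a triangle and the width is $3/2$.

### 4.1 Translations

For a GGD $\varphi=(S(\bar x,\bar y)\Rightarrow T(\bar x,\bar z))$, let $\#\varphi(G)$ be the number of tuples $\bar x$ that extend to a match of $S$ in $G$. We store one vertex per tuple. The keys must also verify that no tuple is missing. For this we record the gaps in a sorted list, a device familiar from authenticated dictionaries [18].

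**Proposition 13.** *Let $\mathcal L$ be $\mathrm{CQ}[=,\neq]$, $\mathrm{CRPQ}[=,\neq]$ or some $\mathcal L_t$. Every GGD $\varphi$ over $\mathcal L$ has a translation into MANDATORY PG-Keys over $\mathcal L$ with $|V(G)|=O(|G|+\#\varphi(G))$.*

*Proof.* In the first two languages, call a vertex *relevant* if it bears a label of $\varphi$. Call an edge relevant if it bears such a label and joins relevant vertices. In $\mathcal L_t$, call all objects of $G$ relevant, and guard every variable by this built-in predicate. In all cases, $S$ and $T$ have the same matches in every extension of $G$.

**The constraints.** We represent a tuple $R(u_1,\dots,u_j)$ of values by an auxiliary vertex with label $R$ and $j$ properties. Sharing that one vertex passes all its values to the target. Below, the shared vertex is underlined, and all other variables of a target are existentially quantified.

We first require every relevant object $x$ to have auxiliary properties with $\mathrm{Dig}(x.\mathrm{hi})$ and $\mathrm{Dig}(x.\mathrm{lo})$. We forbid two distinct relevant objects to agree on both. Values in $\mathrm{Dig}$ are called *digits*. The following constraints order them.

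- (a) $\underline{\mathrm{Dig}(u)}\Rightarrow\mathrm{First}(f)\wedge\mathrm{Dig}(f)$
- (b) $\underline{\mathrm{Dig}(v)}\wedge\mathrm{First}(f)\wedge v\ne f\Rightarrow\mathrm{Dig}(u)\wedge\mathrm{Succ}(u,v)$
- (c) $\mathrm{Succ}(u,v)\wedge\mathrm{Succ}(u,v')\wedge v\ne v'\Rightarrow\bot$
- (d) $\underline{\mathrm{Succ}(u,v)}\Rightarrow\mathrm{Lt}(u,v)$
- (e) $\underline{\mathrm{Lt}(u,v)}\wedge\mathrm{Succ}(v,s)\Rightarrow\mathrm{Succ}(v,s')\wedge\mathrm{Lt}(u,s')$
- (f) $\mathrm{Lt}(u,v)\wedge\mathrm{Lt}(v,u)\Rightarrow\bot$

Let $\mathrm{code}(\bar x)$ list the $2|\bar x|$ digits of $\bar x$, and let $<$ be the lexicographic order induced by $\mathrm{Lt}$. The remaining constraints are as follows.

- (g) $\underline{\mathrm{First}(f)}\Rightarrow\mathrm{Gap}(f\cdots f,\bar v)$
- (h) $\underline{\mathrm{Gap}(\bar u,\bar v)}\Rightarrow\mathrm{Gap}(\bar v,\bar s)\wedge\bigwedge_i\mathrm{Dig}(u_i)$
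- (i) $S(\bar x,\bar y)\wedge\mathrm{Gap}(\bar u,\bar v)\wedge\bar u<\mathrm{code}(\bar x)\wedge\big(\mathrm{code}(\bar x)<\bar v\ \vee\ \bar v\le\bar u\big)\Rightarrow\bot$
- (j) $S(\bar x,\bar y)\wedge\underline{\mathrm{Gap}(\bar u,\bar v)}\wedge\mathrm{code}(\bar x)=\bar u\Rightarrow T(\bar x',\bar z)\wedge\mathrm{code}(\bar x')=\bar u$

Constraint (i) splits into finitely many constraints without the displayed disjunction or lexicographic comparisons. All the constraints are thus 1GGD over $\mathcal L$.

**The materialization.** Let $G\models\varphi$ be nonempty, and let $B=\lceil\sqrt{|G|}\rceil$. The two digits of an object are the quotient and remainder of its rank on division by $B$, with ranks starting at 0. Store the tables $\mathrm{Dig},\mathrm{First},\mathrm{Succ},\mathrm{Lt}$ of the usual order on $\{0,\dots,B-1\}$. They take $O(|G|)$ vertices.

Sort the set consisting of $0\cdots0$ and the codes of source matches. Let $\mathrm{Gap}$ join each entry to the next, and the last entry to itself. Being consecutive in this set is first-order. All the constraints hold, and the size is as claimed. The empty graph needs no auxiliary data.

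**Enforcement.** Take any extension that satisfies the constraints, and any match $(\bar x,\bar y)$ of $S$. By (c)–(e), $\mathrm{Lt}$ contains the transitive closure of $\mathrm{Succ}$. By (f), $\mathrm{Succ}$ is acyclic.

Fix $f$ as given by (a). By (b) and finiteness, every digit is reachable from $f$. By (c), the digits lie on a single path. Using (f) again, $\mathrm{Lt}$ is a strict linear order on the digits, with minimum $f$.

By (g) and (h), there is a largest $\bar u\le\mathrm{code}(\bar x)$ for which some fact $\mathrm{Gap}(\bar u,\bar v)$ holds. Suppose that $\bar u<\mathrm{code}(\bar x)$. Then (i) gives $\bar u<\bar v\le\mathrm{code}(\bar x)$, and (h) contradicts maximality. So $\bar u=\mathrm{code}(\bar x)$.

Now (j) provides a match $(\bar x',\bar z)$ of $T$ with the same code. Codes are injective, so $\bar x'=\bar x$. ∎

**Proposition 14.** *A conjunctive GGD $\varphi$ of width $w$ has:*

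1. *a translation of cost $O(N^w)$ into PG-Keys over $\mathrm{CQ}[=,\neq]$;*
2. *for each $n\ge1$, a translation of cost $O(N+N^{w/n})$ into $n$GGD over $\mathcal L_1$.*

*Proof.* Split the target. For each piece $C$, let $T_C$ consist of $C$, its frontier and the edges between them. Then $\varphi$ is equivalent to the constraints $\varphi_C=(S\Rightarrow T_C)$, together with one constraint $\varphi_e$ for each target edge $e$ whose endpoints are shared.

Call an assignment of vertices to $F_C$ *admissible* if each edge variable of $S$ or $T$ between distinct members of $F_C$ can be matched to an edge with the right label and endpoints. The AGM bound [4] says that a join of relations of size at most $N$ has at most $N^{\rho^*}$ tuples, where $\rho^*$ is its fractional edge cover number. So there are at most $N^w$ admissible assignments.

If all the $\varphi_e$ hold, every source match restricts to an admissible assignment. Thus $\#\varphi_C\le N^w$ and $\#\varphi_e\le N$ on models of $\varphi$. Applying Proposition 13 to each constraint, with disjoint auxiliary symbols and objects, proves item 1.

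For item 2, express each $\varphi_e$ by forbidding source matches for which the edge is absent. Let $B=\lceil N^{w/n}\rceil$, and create auxiliary vertices with values $0,\dots,B-1$. Two 1GGD enforce their presence: the value 0 occurs if the graph is nonempty, and each value below $B-1$ has its successor.

Admissibility depends only on the skeleton. Hence some built-in predicate $\mathrm{Addr}$ is the graph of an injection from admissible assignments to $\{0,\dots,B-1\}^n$. Replace $\varphi_C$ by

$$S\wedge\mathrm{Addr}(\bar x,c_1.\mathrm{val},\dots,c_n.\mathrm{val})\Rightarrow T_C(\bar x',\bar z)\wedge\mathrm{Addr}(\bar x',c_1.\mathrm{val},\dots,c_n.\mathrm{val}),$$

where $\bar x$ lists $F_C$. Only the auxiliary vertices $c_1,\dots,c_n$ are shared. Every source match has an address, and injectivity forces $\bar x'=\bar x$. ∎

### 4.2 Separations

**Proposition 15.** *Let $\varphi$ be a self-join-free conjunctive GGD of width $w$. If $\varphi$ has a translation of cost $O(N^\beta)$ into an $n$-ary program over $\mathcal L_1$, then $\beta\ge\max(1,w/n)$.*

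*Proof.* We have $\beta\ge1$, since $\varphi$ has arbitrarily large models and $V(G)$ contains $G$. So assume that $w>1$.

Choose a piece $C$ with $w(C)=w$ and a rational optimal solution $(v_x)$. Let $x_1,\dots,x_k$ be the frontier variables of positive weight. Take any $D\geq1$ for which all $D_i=v_{x_i}D$ are integers, and let $\theta$ be the disjunction from Lemma 7.

**Construction of a host.** Give each vertex variable $x$ of $\varphi$ a domain:

- the polynomials of degree less than $D_i$, if $x=x_i$;
- the set $U$, if $x\in C$;
- a singleton, otherwise.

For each $d$ in the domain of $x$, create a vertex $(x,d)$ with the label of $x$. There is one exception. We fix a vertex variable $z_0\in C$, and $(z_0,u)$ bears its label if and only if $\xi_u=1$.

For each edge variable, create edges with its label and direction as follows.

- If it is a loop, or both endpoints are in $C$, join equal domain elements.
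- If it joins a variable of $C$ and some $x_i$, join $(j,y_1,\dots,y_k)\in U$ and the polynomial $a$ exactly when $a(j)=y_i$.
- Otherwise, join all pairs of domain elements.

If $x_i$ and $x_{i'}$ are linked, then $D_i+D_{i'}\le D$. So every variable contributes at most $|U|q^D=q^{D+k+o(1)}$ objects. For large $q$, the total is at most $q^{D+k+1}$.

**Matches.** All labels are distinct, so each variable can match only the objects created for it. The source matches therefore correspond exactly to the tuples $A=(a_1,\dots,a_k)$. The other pieces, and the target edges between shared variables, can always be matched.

Since $C$ is connected, all its vertex variables must use the same $u\in U$. Since every $x_i$ is adjacent to $C$, this $u$ must lie in $Z_A$. The label of $z_0$ requires $\xi_u=1$. These conditions are also sufficient. Hence $G_\xi\models\varphi$ if and only if $f_\theta(\xi)=1$.

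Proposition 11 now gives $\beta n(D+k+1)\ge wD$. As $D$ can be arbitrarily large, $\beta n\ge w$. ∎

Propositions 14 and 15 together give our main result.

**Theorem 16.** *Let $\varphi$ be a self-join-free conjunctive GGD of width $w$. The least $\beta$ for which $\varphi$ has a translation of cost $O(N^\beta)$ is:*

1. *$w$, for translations into PG-Keys over any query language between $\mathrm{CQ}[=,\neq]$ and $\mathcal L_1$;*
2. *$\max(1,w/n)$, for translations into $n$GGD or $n$-ary programs over $\mathcal L_1$, where $n\geq 1$.*

**Corollary 17.** *Exactly one of the following holds for a self-join-free conjunctive GGD $\varphi$.*

1. *Every frontier is empty, a singleton or a linked pair. Then $\varphi$ is equivalent, without auxiliary data, to PG-Keys over conjunctive queries with tests for absent edges.*
2. *Every translation of $\varphi$ of cost $O(N^\beta)$ into PG-Keys over $\mathcal L_1$ has $\beta\ge3/2$.*

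*Proof.* The width is 1 if all frontiers are as in item 1. Otherwise, some frontier contains three variables or two unlinked ones, and the width is at least $3/2$. By Theorem 16, it remains to prove the equivalence in item 1.

Express each $\varphi_e$ by an absence test. If the frontier of $C$ has at most one variable, $\varphi_C$ is already a 1GGD. If it is a linked pair, share the linking edge in place of its endpoints. When that edge belongs to the target, first add it to the source, which is harmless given $\varphi_e$. ∎

## 5 Queries with Nested Negation

Practical patterns may contain negated subqueries. A GGD over $\mathcal L_t$ can be rewritten over $\mathcal L_{t+1}$ with no shared variable, as $S\wedge\neg\exists\bar z\,T\Rightarrow\bot$. We show that without this extra level of negation, the worst-case exponent equals the number of shared variables.

Consider a rooted tree whose leaves all have depth $t$ and carry distinct input bits. An inner node other than the root is true if none of its children is true. The root is true if some child is true. We call the value of the root a *tree function of depth $t$*.

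**Lemma 18.** *For every $t\ge1$, some tree function of depth $t$ is $t$-hard.*

*Proof.* Lemma 7 covers $t=1$. For larger $t$, we use the formula $\mathsf{Sipser}_d$ of Rossman, Servedio and Tan [23], with $d=t+1$. It is a read-once alternating formula with all leaves at depth $d$. Its bottom gates are conjunctions of $m$ inputs, and it has $\nu=2^{\Theta(m)}$ inputs.

Their Theorem 7 states the following for fixed $d$. Consider a depth-$d$ circuit of size at most $2^{\nu^{1/(6(d-1))}}$ whose alternation pattern is opposite to that of $\mathsf{Sipser}_d$. It agrees with $\mathsf{Sipser}_d$ on at most a fraction $1/2+\nu^{-\Omega(1)}$ of all inputs.

**A balanced function.** Regard the bottom conjunctions as input bits. Each equals 1 with probability $p$. Let $\sigma$ be the tree function on the remaining tree, which has depth $t$. By De Morgan's laws, $\sigma$ is $\mathsf{Sipser}_d$ for odd $t$, and its negation for even $t$. Written in alternating form, it has a disjunction at the top in both cases.

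Let $C$ be a $\Pi_t$ circuit over the inputs of $\sigma$. Each bottom function of $C$ depends on $O(m)$ of the original uniform bits. Write it in conjunctive or disjunctive normal form so that it merges with the layer above. The result has depth $d$, polynomial size, and a conjunction at the top.

The size bound in [23] is superpolynomial in $q$. Applying the theorem to $C$ or its negation gives

$$\Pr[C=\sigma]\le\tfrac12+2^{-\Omega(m)}.\tag{4}$$

Taking $C$ constant shows that $a=\Pr[\sigma=1]$ satisfies $|a-\frac12|\le2^{-\Omega(m)}$.

**Amplification.** Let $\theta$ be the disjunction of $\lambda$ copies of $\sigma$ on disjoint blocks of bits. Merging their roots shows that $\theta$ is a tree function of depth $t$. It has $q^{o(1)}$ inputs and is false with probability at most $(2/3)^\lambda$.

Suppose that a $\Pi_t$ circuit implies $\theta$ and accepts with probability at least $1/2$, for infinitely many $q$. Condition the blocks on $\sigma=0$, one at a time. At the end, the acceptance probability is 0, so some step lowers it by at least $1/(2\lambda)$.

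Fixing the other blocks by averaging gives a $\Pi_t$ circuit $C$ on one block with $\Pr[C]-c_0\ge1/(2\lambda)$, where $c_i=\Pr[C\mid\sigma=i]$. The left side equals $a(c_1-c_0)$. Hence

$$\Pr[C=\sigma]=(1-a)+a(c_1-c_0)+(2a-1)c_0\ \ge\ \tfrac12+\tfrac1{2\lambda}-2^{-\Omega(m)}.$$

This contradicts (4), because $\lambda=O(m^4)$. ∎

We now define constraints that evaluate tree functions. With distinct vertex labels $P_1,\dots,P_k,F_1,\dots,F_t$, let

$$\gamma_t(\bar x,z)=F_t(z)\wedge\bigwedge_{i\le k}z\xrightarrow{\ \mathrm{mem}\ }x_i,$$

$$\gamma_s(\bar x,z)=F_s(z)\wedge\neg\exists z'\big(z\xrightarrow{\ \mathrm{sub}\ }z'\wedge\gamma_{s+1}(\bar x,z')\big)\qquad(1\le s<t).$$

An arrow asserts the existence of an edge with the given label. Then

$$\varphi_{k,t}=\Big(\bigwedge_{i\le k}P_i(x_i)\Rightarrow\gamma_1(\bar x,z)\Big)$$

is a $k$GGD over $\mathcal L_t$ that uses no built-ins.

**Proposition 19.** *If $\varphi_{k,t}$ has a translation of cost $O(N^\beta)$ into an $n$-ary program over $\mathcal L_t$, then $\beta n\ge k$.*

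*Proof.* Take $\theta$ from Lemma 18, with its leaves numbered by $[r]$, and let $D_1=\dots=D_k=D$. The graph $G_\xi$ has the following vertices:

- a vertex $(i,a)$ labelled $P_i$, for each $i\in[k]$ and each polynomial $a$ of degree less than $D$;
- a vertex labelled $F_s$ for each tree node at depth $s$, where $1\le s<t$;
- a vertex for each $u\in U$, labelled $F_t$ if and only if $\xi_u=1$.

The sub-edges follow the tree below its root, with leaf $j$ replaced by all the vertices $(j,y_1,\dots,y_k)$. Such a vertex has a mem-edge to $(i,a)$ exactly when $a(j)=y_i$. For large $q$ there are at most $q^{D+k+1}$ objects.

Source matches correspond to the tuples $A$. The query $\gamma_t(A,u)$ holds exactly when $u\in Z_A$ and $\xi_u=1$. By induction up the tree, $\gamma_s(A,z)$ gives the value of node $z$ on the input $\xi|_{Z_A}$. The target therefore has a match exactly when $\theta(\xi|_{Z_A})=1$.

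So the graphs $G_\xi$ form a host. Proposition 11 gives $\beta n(D+k+1)\ge kD$ for every $D$. ∎

Since $\#\varphi(G)\le|G|^k$ for every $k$GGD, Propositions 13 and 19 determine the worst case.

**Theorem 20.** *Let $k,t\ge1$. Every $k$GGD over $\mathcal L_t$ has a translation of cost $O(N^k)$ into PG-Keys over $\mathcal L_t$. For $\varphi_{k,t}$, no such translation has cost $O(N^\beta)$ with $\beta<k$.*

**Corollary 21.** *For all $n,t\ge1$, we have $n\mathrm{GGD}\subsetneq(n+1)\mathrm{GGD}$ over $\mathcal L_t$. Moreover, $\varphi_{n+1,t}$ has no translation of cost $O(N^\beta)$ with $\beta<1+1/n$ into an $n$-ary program over $\mathcal L_t$.*

*Proof.* The second claim is Proposition 19. For the first, suppose that a finite set of $n$GGD were equivalent to $\varphi_{n+1,t}$. Restrict its variables to original objects, and replace atoms with auxiliary symbols by false. With the empty materialization, this would be a translation of linear cost. ∎

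## 6 Related Work

The framework and the shared-variable hierarchy are due to Dumbrava et al. [9]. Their separations concern equality and inequality predicates, without auxiliary data. Manouvrier and Belhajjame [17] map graph dependencies to PG-Keys, but, as observed in [9], their target language lifts the limit on shared variables. Trading space for easier constraint checking is a classical idea [21], and Kalumin and Deshpande [12] use auxiliary state to enforce constraints such as PG-Keys in relational systems. Our materializations are in the style of rule-based property graph transformations [6].

Pieces and frontiers come from the study of existential rules [5]. Our width is a fractional counterpart of the quantified star size of Durand and Mengel [10]. The domain sizes in Proposition 15 follow the tight instances for the AGM bound [4]. Leinders and Van den Bussche [14] proved that relational division requires quadratic intermediate results in relational algebra. Their measure charges for every join, whereas the joins inside our patterns and rules are free.

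The closest lower bounds come from circuit complexity. Rossman's bound for cliques [22] yields the strictness of the first-order variable hierarchy on ordered graphs, and Amano [1] extended the method to hypergraphs. Choudhury et al. [7] obtain constant-depth lower bounds of $N^{k-\varepsilon}$ for $k$-Orthogonal Vectors; see also Lin [15]. Chukhin [8] obtains such a bound for $k$-Dominating Set. Both problems are closely related to the violation of $\varphi_{k,1}$.

These results count all gates, so they do not apply when patterns may be arbitrarily large. Theorem 10 bounds a smaller quantity. The witness trees of Proposition 11 turn an $\mathrm{AC}^0$ circuit with $s$ gates into a certificate system of weight $O(s\log q)$, while a system of small weight may use circuits of any polynomial size. The theorem combines established tools [2, 16, 19, 20], and Section 5 also relies on [23].

## 7 Conclusion and Perspectives

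First-order auxiliary data lets PG-Keys enforce every GGD that shares only vertices and edges. For self-join-free conjunctive dependencies, the exponent of the required space is exactly the width. Neither data predicates nor larger patterns reduce it. A negated subquery that can refer to several outer variables, in contrast, removes the need for auxiliary data for these dependencies.

**Self-joins.** The upper bounds hold for all conjunctive GGD, but the lower bound of Theorem 16 uses distinct labels. With repeated labels, or with several interacting constraints, a piece may be redundant. The exact exponent in those cases remains open.

**Stronger materializations.** We do not bound the size of auxiliary data produced by arbitrary algorithms. The gate values of a circuit of fan-in two form a certificate that a $\Pi_1$ circuit can check. Removing the $\mathrm{AC}^0$ requirement from Theorem 10 would therefore give superlinear general circuit lower bounds for polynomial-time functions. Rules with modular counting are a natural intermediate case.

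**Paths.** Our results exclude shared path variables and unbounded paths through auxiliary edges. It remains to determine how much space either feature can save.
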